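# Competing Bandits with an Unknown Number of Preference Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a matching is stable depends only on how participants rank one another. Existing guarantees for learning in a changing market instead charge for every movement of the mean rewards, and bound an individual's regret only when the amount of movement is known. We give a platform that needs no such knowledge and pays only for changes in the rankings. If rankings change $S$ times in $T$ rounds, its cumulative instability is $\widetilde O(\sqrt{(S+1)T})$, however the means move and however small the reward gaps are. When all gaps are at least an unknown $\Delta$, a variant gives every agent $\widetilde O(\sqrt{(S+1)T}/\Delta)$ regret against the current agent-optimal stable matching. This resolves an open problem of Muthirayan et al. (2023). We also show that the instability rate is optimal, and that $S$ cannot be replaced by the number of times the stable matching has to change.

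## 1 Introduction

A system that learns from its own decisions must keep checking what it has learned, because its environment may change. For one decision-maker this problem is well understood: a bandit algorithm can follow a moving optimum at the best possible rate without being told how often it moves [1, 2, 19]. In a market, checking is harder. An agent who revisits an option displaces whoever holds it, so the cost of a check is set by other people's preferences.

We study this question in the competing bandits model of Liu, Mania and Jordan [15]. Agents learn their preferences over arms from noisy rewards, arms rank the agents, and a platform seeks a stable matching [9]. Their platform runs the Gale-Shapley algorithm on optimistic rankings. Its analysis rests on one observation: if the resulting matching is blocked, then some agent has overrated the arm that it currently holds, and is therefore sampling.

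That work assumes fixed rewards. Muthirayan, Maheshwari, Khargonekar and Sastry [16] allow the mean rewards to change $L$ times in $T$ rounds. When $L$ is known and all gaps are at least $\Delta$, they bound each agent's regret against its worst stable partner by $\widetilde O(\sqrt{LT}(1+\Delta^{-2}))$. When $L$ is unknown, they bound only the sum of the regrets, with an additional $\widetilde O(T^{3/4})$ term. Individual regrets can be negative, so this sum protects no particular agent. They leave the individual guarantee as an open problem.

We solve that problem, and then remove the need for a gap. Our contributions are the following, where $\widetilde O$ hides logarithms and a polynomial in the size of the market.

- We measure change by a quantity $C$ that is at most one plus the number of rounds in which a *ranking* changes. It can equal one even if every mean changes in every round.
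- We give a platform that, knowing neither $C$ nor $\Delta$, plays the agent-optimal stable matching in all but $\widetilde O(\sqrt{CT}/\Delta)$ rounds in expectation. This bounds every agent's regret against its best stable partner.
- We give a second platform with cumulative instability $\widetilde O(\sqrt{CT})$ and no assumption on gaps. It runs an ordinal form of the optimistic algorithm of [15] as a *simulation*. The last matching of the simulation is the one normally played. The earlier ones provide affordable checks of the preferences on which it depends.
- We show that both bounds are tight in $C$, $T$ and $\Delta$ up to logarithms. We also show that instability can be unavoidably linear even when one matching is stable in every round.

The gap-free result extends to markets in which both sides learn, and to housing markets.

**Seasonal labor markets.** Suppose employer $i$ values worker $j$ at $s_t(i)v(i,j)$ on day $t$, where $v$ measures fit and $s_t(i)>0$ is that day's demand. The number of changes in the means and their total variation can both be linear in $T$, which makes bounds in those terms vacuous. No ranking ever changes, however, and our instability bound is $\widetilde O(\sqrt T)$.

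## 2 Problem setting

There are $N$ agents, $K\ge\max\{N,2\}$ arms, and a known horizon $T$. Each arm has a fixed strict ranking of the agents, known to the platform. A *matching* is an injective map $m:[N]\to[K]$, which we identify with its set of *pairs* $(i,m(i))$. In round $t$ the platform chooses a matching $m_t$, and each pair $e\in m_t$ yields a reward $X_t(e)\in[0,1]$ with mean $\mu_t(e)$. The means are unknown and are fixed before play begins. The arrays $X_1,\dots,X_T$ are independent.

Arm $j$ is *available* to agent $i$ under $m$ if it is unmatched, is matched to $i$, or ranks $i$ above its partner. The *instability* of $m$ is the largest gain from moving to an available arm:

$$G_t(m)=\max\{\mu_t(i,j)-\mu_t(i,m(i)) : j\text{ is available to }i\}.$$

It lies in $[0,1]$ and vanishes exactly when $m$ is stable in round $t$.

Let $\Delta_t=\min_i\min_{j\ne k}|\mu_t(i,j)-\mu_t(i,k)|$. When $\Delta_t>0$, the agent-proposing Gale-Shapley algorithm, run on the true rankings, returns the stable matching $\overline m_t$ that is best for every agent [9]. The *agent-optimal stable regret* of agent $i$ is

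$$\overline R_i(T)=\mathbb E\sum_{t=1}^T\big[\mu_t(i,\overline m_t(i))-\mu_t(i,m_t(i))\big].$$

A near-tie for one agent can cost another a constant in every round [15, Example 2]. We therefore use regret when there is a gap, and instability in general.

**Comparisons.** A *comparison* $c=(i,k,j)$, with $k\neq j$, is the assertion that agent $i$ prefers $k$ to $j$. Its reverse is $\bar c=(i,j,k)$, and its margin is $g_t(c)=\mu_t(i,k)-\mu_t(i,j)$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

**Measuring change.** An interval $I$ of rounds *favors* $c$ if $\sum_{t\in I}(g_t(c)^-)^2\le1$. By the Cauchy-Schwarz inequality, this implies

$$\sum_{t\in A}g_t(c)^-\le\sqrt{|A|}\qquad\text{for every }A\subseteq I.\tag{1}$$

An interval is *calm* if it favors $c$ or $\bar c$ for every $c$. We fix a partition of $[T]$ into the fewest possible calm intervals, and let $C$ be their number.

Let $S$ be the least number of rounds in which some ranking changes, over all sequences of rankings consistent with the means. Let $V=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$. Clearly $S\le L$. The next lemma is proved in Appendix A.

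**Lemma 1.** $C\le1+\min\{S,\ (2V)^{2/3}T^{1/3}\}$.

The platform is told none of $C$, $S$, $L$, $V$ or $\Delta_t$. Throughout, we set

$$\lambda=6\ln(KT),\qquad \Gamma=N^{3/2}K^{5/2}\lambda^{5/2},$$

and $O(\cdot)$ hides absolute constants only.

## 3 Tracking stable matchings with a platform

### 3.1 Certificates and audits

Our two platforms share a statistical procedure, which we describe first. They differ in a subroutine, the *planner*, that decides which matchings to use.

Time is divided into *episodes*, each of which ends when an alarm is raised. An episode consists of *epochs* of planned lengths $n=1,2,4,\dots$, and each epoch starts with no data. The *rates* of an epoch are $\mathcal R=\{1,1/2,\dots,1/n\}$. Put $H=|\mathcal R|\le\lambda$ and $M=2NKH$. For each rate $r$, the epoch is cut into $1/r$ consecutive *$r$-blocks* of $rn$ rounds.

A comparison may become *certified at rate $r$*. The certificate lasts until the end of the current $r$-block. A planner is a deterministic rule that maps $n$ and the current certificates to:

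- a *level* $r_t(e)\in\mathcal R\cup\{0\}$ for each pair $e$;
- a *probe* $m^{e,r}$, which is a matching containing $e$, for each pair $e$ and rate $r\le r_t(e)$;
- a *default* matching $m^0$.

In round $t$, the comparison $c=(i,k,j)$ is *watched at rate $r$* if $r\le\min\{r_t(i,k),r_t(i,j)\}$. It is then *trusted at rate $r$* if it is certified at that rate, and *open at rate $r$* otherwise. Table 1 gives the procedure.

> **At the start of the epoch.** For every rate $r$ and $r$-block $B$, independently draw an *audit rate* $q_B\in\mathcal R\cap[r,1]$ with $\mathbb P(q_B\ge x)=r/x$ for each rate $x\ge r$. Let $q_t(r)$ be the audit rate of the $r$-block containing $t$.
>
> **In round $t$.**
> 1. Discard expired certificates and call the planner.
> 2. Draw a pair $e$, a rate $r$ and a type (*learning* or *audit*) uniformly among the $M$ possibilities. Draw $u$ uniformly from $[0,1]$.
> 3. Let $z=r$ for the learning type and $z=q_t(r)$ for the audit type. If $r\le r_t(e)$ and $u\le z$, play $m^{e,r}$ and record $X_t(e)$ as a sample of that type for $(e,r)$. Otherwise play $m^0$ and record nothing.
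> 4. For every $c$ and $r$, run both tests on every subinterval of the current $r$-block that ends at $t$. If a learning test passes, certify $c$ at rate $r$. If an audit test passes, raise an alarm.

**Table 1:** One epoch of the tracking platform.

To define the tests, fix $c=(i,k,j)$, a rate $r$, a type, and an interval $J$ inside an $r$-block $B$. Let $Z_t=X_t(i,k)$ if round $t$ gave a sample of that type for $((i,k),r)$. Let $Z_t=-X_t(i,j)$ if it gave one for $((i,j),r)$, and let $Z_t=0$ otherwise.

- The *learning test* uses $p=r/M$ and the set $A$ of rounds of $J$ in which $c$ is watched at rate $r$. It passes if $\sum_{t\in A}Z_t>3\sqrt{\lambda p|A|}+2\lambda$.
- The *audit test* uses $p=q_B/M$ and the set $A$ of rounds of $J$ in which $c$ is trusted at rate $r$. It passes if $-\sum_{t\in A}Z_t>3\sqrt{\lambda p|A|}+2\lambda$.

Each test involves the rewards of one agent, so agents need report only test outcomes. Certificates depend on learning samples alone.

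The platform can err by failing to certify a true comparison or by trusting a false one. We measure these errors by

$$U_t(r)=\sum_{c\text{ open at rate }r}g_t(c)^+,\qquad W_t=\sum_{r\in\mathcal R}\ \sum_{c\text{ trusted at rate }r}g_t(c)^-.$$

Let $\ell_1,\dots,\ell_T$ map matchings to $[0,1]$. A planner is *valid* for these losses if, in every round and for every set of certificates,

$$\ell_t(m^0)\le W_t+U_t(1),\qquad \ell_t(m^{e,r})\le W_t+U_t(r/2)\quad\text{whenever }1/n<r\le r_t(e).\tag{2}$$

**Theorem 2.** *With a valid planner, the tracking platform satisfies $\mathbb E\sum_{t=1}^T\ell_t(m_t)=O(\Gamma\sqrt{CT})$.*

The heavy tail of the audit rates is what removes the need to know $C$. On average, an audit rate exceeds $r$ by only a logarithmic factor. Yet a reversal that is visible at rate $x$ is caught with probability at least $r/x$. Reversals that are unlikely to be caught are therefore faint, and Lemma 5 shows that these two effects balance.

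#### 3.1.1 Proof of Theorem 2

Fix an epoch and condition on the history before it. Its planned length $n$ is at most the length of its episode, since the earlier epochs of that episode took $n-1$ rounds. In particular $n\le T$.

The *extended run* continues the epoch to its planned end, or to round $T$, ignoring alarms. The *played* rounds are those that actually belong to the epoch. Let $C'$ be the number of intervals of our calm partition that contain a played round. We begin with three lemmas.

**Lemma 3.** *Write $h_t=g_t(c)$ for a learning test and $h_t=-g_t(c)$ for an audit test. With probability at least $1-4K^3T^3e^{-\lambda}$, every test of the extended run satisfies*

$$\sum_{t\in A}h_t>\sqrt{|A|}\ \text{ if it passes},\qquad\sum_{t\in A}h_t\le7\sqrt{\lambda|A|/p}\ \text{ if it fails}.\tag{3}$$

*Proof.* Condition on the audit rates. Whether $c$ is watched or trusted in round $t$ is determined before that round's draws. For $t\in A$, given the past, $Z_t\in[-1,1]$ has mean $pg_t(c)$ and second moment at most $2p$.

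By Freedman's inequality [8], a martingale with increments bounded by $b$ and total conditional variance at most $v$ has absolute value at most $\sqrt{2v\lambda}+2b\lambda/3$, except with probability $2e^{-\lambda}$. Apply it to the first $a$ eligible rounds of the block from a given starting round. A union bound over the comparison, rate, type, starting round and $a$ gives, with the stated probability,

$$\Big|\sum_{t\in A}\big(Z_t-pg_t(c)\big)\Big|\le2\sqrt{\lambda p|A|}+2\lambda$$

for all tests. A passing test then has $\sum_Ah_t>\sqrt{\lambda|A|/p}\ge\sqrt{|A|}$. Since $h_t\le1$, a failing test has

$$\sum_Ah_t\le5\sqrt{\lambda|A|/p}+\min\{4\lambda/p,|A|\}\le7\sqrt{\lambda|A|/p}.\qquad\square$$

This is the only use of bounded rewards. For $1$-sub-Gaussian rewards with means in $[0,1]$, the moment form of Bernstein's martingale inequality gives the same lemma with larger constants in the tests and in (3).

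**Lemma 4.** *Assume (3). Fix $c$ and $r$, and give the $r$-blocks weights $\omega_B\in[0,1]$ with sum at most $6\lambda$. Then*

$$\sum_B\omega_B\sum_{\substack{t\in B\text{ played}\\c\text{ open at rate }r}}g_t(c)^+=O\big(\lambda^{3/2}\sqrt{MnC'}\big).$$

*Proof.* In each block, set aside the last played round in which $c$ is open. These rounds contribute at most $6\lambda$ in total. Every learning test for $(c,r)$ run earlier in that block failed, so all earlier watched rounds of the block are open.

Split these earlier rounds according to the calm partition. This gives at most $k_B+1$ sets $A$, where $k_B$ counts the calm intervals that begin in a played round of $B$. Each $A$ is the set used by a failed test. If its calm interval favors $\bar c$, then $\sum_Ag_t(c)^+\le\sqrt{|A|}$ by (1). Otherwise the interval favors $c$, and we apply (1) and (3) to $g^+=g+g^-$. In both cases,

$$\sum_Ag_t(c)^+\le8\sqrt{\lambda M|A|/r}.$$

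The block has $rn$ rounds, so its sets contribute at most $8\sqrt{\lambda Mn(k_B+1)}$ before weighting. Finally, $\sum_Bk_B\le C'$, and Cauchy-Schwarz gives

$$\sum_B\omega_B\sqrt{k_B+1}\le\sqrt{6\lambda(C'+6\lambda)}=O(\lambda\sqrt{C'}).\qquad\square$$

**Lemma 5.** *Fix $c$ and $r$. Outside an event of probability $e^{-\lambda}$, if (3) holds then*

$$\sum_{\substack{t\text{ played}\\c\text{ trusted at rate }r}}g_t(c)^-=O\big(\lambda\sqrt{MnC'}\big).$$

*Proof.* We first quantify how visible a reversal is. For an $r$-block $B$ of the extended run, let $x_B$ be the smallest rate $x\ge r$ such that the set $A$ of trusted rounds of some subinterval of $B$ satisfies

$$-\sum_{t\in A}g_t(c)>7\sqrt{\lambda M|A|/x}.$$

Put $x_B=\infty$ if there is no such rate, and let $\pi_B=r/x_B$.

In the extended run, the learning samples, certificates and levels are functions of the rewards and the draws in step 2. Hence the $x_B$ are jointly independent of the audit rates. Given all the $x_B$, the events $\{q_B\ge x_B\}$ are independent with probabilities $\pi_B$. By (3), if one of them occurs then an audit test passes in $B$, and no later block is played.

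Consider the shortest initial sequence of blocks whose $\pi_B$ sum to more than $\lambda$, if there is one. None of its events occurs with probability at most $e^{-\lambda}$. Excluding this possibility,

$$\sum_{B\text{ with a played round}}\pi_B\le\lambda+1\le2\lambda.\tag{4}$$

Set aside the last played round, which contributes at most one. If $A$ is the set of trusted rounds in an interval of the remaining played rounds of $B$, then

$$-\sum_{t\in A}g_t(c)\le7\sqrt{\lambda M|A|\max\{1,\,2\pi_B/r\}}.\tag{5}$$

For $x_B=\infty$, this follows from the definition with $x=1$. For $r<x_B\le1$, it follows with $x=x_B/2$. For $x_B=r$, it follows from (3), because the audit test failed and $q_B\ge r$.

Now take an interval $I$ of the calm partition, and let $A_I$ be its remaining played rounds in which $c$ is trusted. If $I$ favors $c$, it contributes at most $\sqrt{|A_I|}$.

Suppose instead that $I$ favors $\bar c$, and let $t\in A_I$. A learning test for $c$ passed earlier in the block of $t$. By (1) and (3), that test used a round outside $I$, so $I$ begins inside this block. Thus all of $A_I$ lies in a single block $B(I)$, the one in which $I$ begins. Applying (1) and (5) to $g^-=-g+g^+$ gives

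$$\sum_{t\in A_I}g_t(c)^-\le8\sqrt{\lambda M|A_I|}+7\sqrt{2\lambda M|A_I|\pi_{B(I)}/r}.$$

The first terms, together with the contributions of intervals that favor $c$, sum to at most $8\sqrt{\lambda MnC'}$. Each block has $rn$ rounds, so (4) gives $\sum_I|A_I|\pi_{B(I)}\le2\lambda rn$. By Cauchy-Schwarz, the second terms sum to at most $14\lambda\sqrt{MnC'}$. $\square$

*Proof of Theorem 2.* For each $r$, the $1/r$ audit rates are independent, lie in $[0,1]$, and have mean at most $Hr$ each. Their sum $Q_r$ satisfies $\mathbb Ee^{Q_r}\le e^{2H}$. Hence $Q_r\le3\lambda$ except with probability $e^{-\lambda}$.

This event and those of Lemmas 3 and 5 hold for all $c$ and $r$, except with probability $6K^3T^3e^{-\lambda}\le T^{-3}$. There are at most $T$ epochs, so failures add at most one to the expected loss. Assume that none occurs.

Given the past and the audit rates, a probe of rate $r$ is played with probability at most $NK(r+q_t(r))/M\le q_t(r)/H$. By (2), the conditional expected loss in round $t$ is at most

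$$W_t+U_t(1)+\frac1H\sum_{r>1/n}q_t(r)\,U_t(r/2)+q_t(1/n).$$

We sum over the played rounds of an epoch. Lemma 5 bounds the first term, and Lemma 4 with weight one bounds the second. Each $r$-block consists of two $(r/2)$-blocks, so Lemma 4 applies to the third term with weights summing to $2Q_r\le6\lambda$. The last term sums to at most $Q_{1/n}\le3\lambda$. There are at most $NK^2$ comparisons and $\lambda$ rates, and $M\le2NK\lambda$. The epoch therefore costs $O(\Gamma\sqrt{nC'})$.

Epoch lengths double, so an episode of length $\tau$ that meets $C''$ calm intervals costs $O(\Gamma\sqrt{\tau C''})$.

An alarm requires a passing learning test and a passing audit test for the same $c$ within the episode. By (1) and (3), no interval containing that episode favors $c$ or $\bar c$. Each episode that ends in an alarm therefore crosses a boundary of the calm partition. It follows that there are at most $C$ episodes and that their values of $C''$ sum to at most $2C$. Their lengths sum to $T$, and Cauchy-Schwarz completes the proof. $\square$

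### 3.2 The exhaustive planner

Our first planner explores all pairs equally. It finds the smallest rate $\rho$ such that, for every $c$, either $c$ or $\bar c$ is certified at some rate at most $\rho$. If there is none, it takes $\rho=1$. Every pair receives level $\rho$, and its probes are arbitrary matchings that contain it.

If the comparisons trusted at some rate form a strict ranking for each agent, the default is the agent-optimal stable matching for those rankings. Otherwise the default is arbitrary.

**Theorem 6.** *Suppose $\Delta_t\ge\Delta>0$ for all $t$. With the exhaustive planner, every agent $i$ satisfies*

$$\overline R_i(T)\le\mathbb E\,\#\{t:m_t\ne\overline m_t\}=O\big(\Gamma\sqrt{CT}/\Delta\big).$$

Since $C\le L+1$, this answers the question of [16]. It also strengthens their result for known $L$: the benchmark is the best stable partner, and changes that preserve the rankings are free.

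*Proof.* By Theorem 2, it suffices to verify (2) for $\ell_t(m)=\Delta\cdot\mathbf 1\{m\ne\overline m_t\}$.

If $1/n<r\le\rho$, then for some $c$ neither $c$ nor $\bar c$ is certified at rate $r/2$. Both are open at that rate, and one has margin at least $\Delta$. Thus $U_t(r/2)\ge\Delta$, which covers the probes.

For the default, we may assume $W_t+U_t(1)<\Delta$. Then every trusted comparison is true. Moreover, $c$ or $\bar c$ is trusted for every $c$, since otherwise $\rho=1$ and both would be open at rate one. The trusted comparisons are therefore the true rankings, and $m^0=\overline m_t$. $\square$

### 3.3 The optimistic planner

An arbitrary probe can be very unstable, and a single near-tie makes the exhaustive planner use such probes often. To dispense with the gap, the probes and the default must be chosen together. We do this with optimism. Numerical confidence bounds are of little use when the means move in every round, so we express optimism through rankings.

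Given provisional levels $r(\cdot)$, the *optimistic ranking* of agent $i$ is built by inserting the arms one at a time, in nonincreasing order of $r(i,\cdot)$. Ties are broken by index. When $j$ is inserted, an earlier arm $k$ is called a *superior* of $j$ if $(i,k,j)$ is certified at some rate at most $r(i,j)$. Arm $j$ goes immediately below its lowest superior, or at the top if it has none. In particular, an arm of level zero lies above every arm of positive level.

> Set $r(e)=0$ for all pairs, and repeat:
> 1. Let $m$ be the Gale-Shapley matching for the optimistic rankings.
> 2. Let $e$ be the first pair of $m$ with the smallest level.
> 3. If $r(e)=1$, stop. Return the levels, the probes, and the default $m^0=m$.
> 4. Otherwise raise $r(e)$ to the next larger rate $r'$, and set $m^{e,r'}=m$.

**Table 2:** The optimistic planner. No matching is played during this loop.

The loop makes at most $NKH+1$ calls to Gale-Shapley. It assigns each pair a probe at every rate up to the pair's final level.

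**Theorem 7.** *With the optimistic planner, for every sequence of mean rewards,*

$$\mathbb E\sum_{t=1}^TG_t(m_t)=O\big(\Gamma\sqrt{CT}\big)=O\Big(\Gamma\min\big\{\sqrt{(S+1)T},\ \sqrt T+V^{1/3}T^{2/3}\big\}\Big).$$

In $S$, $V$ and $T$, these are the optimal rates for a single agent who is told the amount of change (Proposition 12 and [3]). The following example explains why the choice of default matters.

**Example 8** (A stable matching can be expensive to check)**.** Consider the market of [15, Example 6], with lists written from best to worst.

| Agent | Ranking of arms | Arm | Ranking of agents |
|---|---|---|---|
| 1 | 1, 2, 3 | 1 | 2, 3, 1 |
| 2 | 2, 1, 3 | 2 | 1, 2, 3 |
| 3 | 3, 1, 2 | 3 | 3, 1, 2 |

Let agent 3 prefer arm 3 to arm 1 by a small margin $\delta$, and let all other margins be constant. The agent-optimal matching $m(i)=i$ is stable only because of this preference. Checking it takes on the order of $\delta^{-2}$ rounds with agent 3 on arm 1. In those rounds agent 1 or agent 2 holds arm 3 and has a much better arm available. The check thus costs order $\delta^{-2}$, where a lone agent would pay $\delta^{-1}$. The other stable matching gives each arm its favorite agent and needs no checking.

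The proof of Theorem 7 rests on an ordinal form of the observation of [15]. Apart from errors in trusted comparisons, what an agent loses by following its optimistic ranking is controlled by the level of the arm it holds.

**Lemma 9.** *At any iteration of Table 2, suppose agent $i$ ranks $k$ above $j$. Then for every rate $\rho\le r(i,k)$,*

$$\mu_t(i,j)-\mu_t(i,k)\le W_t+U_t(\rho),$$

*where $W_t$ and $U_t$ are defined by the final levels.*

*Proof.* We construct a chain starting from $j_0=j$. Suppose $j_s$ lies below $k$ and was inserted after $k$. It was not placed on top, so it has a lowest superior $j_{s+1}$. At the time of insertion $j_{s+1}$ was immediately above $j_s$, so $j_{s+1}$ equals $k$ or lies below $k$.

The comparison $(i,j_{s+1},j_s)$ is certified at a rate at most $r(i,j_s)\le r(i,j_{s+1})$. Levels only increase during the loop, so it is trusted at that rate.

Each step moves to an arm inserted earlier. The comparisons in the chain are therefore distinct, and the chain ends at an arm $j^*$ with

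$$\mu_t(i,j)-\mu_t(i,j^*)\le W_t.$$

If $j^*=k$, we are done. Otherwise $j^*$ was inserted before $k$ and lies below it, so it is not a superior of $k$. Hence $(i,j^*,k)$ is not certified at rate $\rho$. It is watched at that rate because $r(i,j^*)\ge r(i,k)\ge\rho$. It is thus open, and $\mu_t(i,j^*)-\mu_t(i,k)\le U_t(\rho)$. $\square$

*Proof of Theorem 7.* Each matching $m$ computed in Table 2 is stable for the optimistic rankings of its iteration. So if $j\ne m(i)$ is available to $i$, then $i$ ranks $m(i)$ above $j$. If all pairs of $m$ have level at least $\rho\in\mathcal R$ at that iteration, Lemma 9 gives $G_t(m)\le W_t+U_t(\rho)$.

For the default we may take $\rho=1$. When a probe $m^{e,r}$ with $r>1/n$ is computed, $e$ has level $r/2$ and this is the smallest level in the matching, so we may take $\rho=r/2$. This proves (2) for $\ell_t=G_t$. Theorem 2 and Lemma 1 give the result. $\square$

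The proof needs only an algorithm that finds an unblocked outcome for arbitrary rankings. This yields two extensions, both with $N=K$.

- In a *two-sided* market, arms also learn changing mean rewards from their matches. Instability is the maximum, over agent-arm pairs, of the smaller of their two gains from matching.
- In a *housing* market, each agent owns one arm and arms have no preferences. Instability is the largest $\varepsilon\geq0$ such that some coalition can give each member a gain of at least $\varepsilon$ by redistributing the arms it owns, or zero if there is none.

**Corollary 10.** *Theorem 7 holds in both markets, with change measured over all learning participants.*

*Proof.* In the two-sided market, treat all $2N$ participants as learners, each with its own pairs, levels and optimistic ranking. This changes only constants in Theorem 2. In the housing market, replace Gale-Shapley by top trading cycles, which returns an allocation that no coalition can strictly improve for all its members [17]. In either case, every deviation includes a learner who ranks its current assignment at least as high as its new one. Lemma 9 bounds that learner's gain, and (2) follows as before. $\square$

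## 4 Limits of tracking

A single agent need only pay for changes of the best arm [1, 19]. By analogy, one might hope to pay only when the stable matching has to change. This fails even with two agents.

**Proposition 11.** *There is a market with two agents and three arms such that, for every platform, some sequence of means has the following properties: $\Delta_t\ge1/20$ for all $t$, one matching is stable in every round, and $\mathbb E\sum_tG_t(m_t)\ge T/40$.*

*Proof.* Arm 1 prefers agent 2 and arm 2 prefers agent 1. Rewards are independent Bernoulli variables, and agent 2 always has means $(0.5,0.7,0.3)$. Before play, the means of agent 1 are drawn for each round by an independent fair coin:

- in environment I, they are $(0.7,0.65,0.15)$ or $(0.7,0.35,0.45)$;
- in environment II, they are $(0.85,0.35,0.3)$ or $(0.55,0.65,0.3)$.

Write a matching as $(m(1),m(2))$. In environment I, $(1,2)$ is always stable, since both agents hold their favorite arm. In environment II, $(2,1)$ is always stable, since arms 1 and 2 hold their favorite agent and both agents rank arm 3 last.

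In both environments agent 1 has average means $(0.7,0.5,0.3)$ and samples one arm per round. Hence $m_t$ has the same law in both, and is independent of the coin for round $t$.

In environment I, $(2,1)$ has expected instability $0.05$, because agent 1 gains $0.1$ from arm 3 half the time. In environment II, $(1,2)$ has expected instability $0.05$, because agent 1 gains $0.1$ from arm 2 half the time. Every other matching uses arm 3 and leaves another arm empty, so its instability in environment II is at least $0.05$.

The expected totals in the two environments therefore sum to at least $T/20$. One of them is at least $T/40$, and some realization of its coins gives the required sequence. $\square$

The next bound adapts an argument of Garivier and Moulines [10] and is proved in Appendix B. It shows that the count of rounds in Theorem 6 is tight. Taking $\Delta=1/4$ shows the same for Theorem 7.

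**Proposition 12.** *Let $N=1$, $K=2$, $2\le S_0\le T$ and $0<\Delta\le1/4$. For every platform there is a sequence of means, with $S\le S_0$ and $\Delta_t=\Delta$ for all $t$, on which the expected number of unstable rounds is $\Omega(\min\{T,\sqrt{S_0T}/\Delta\})$.*

## 5 Related work

Das and Kamenica [7] studied bandit learning in two-sided markets empirically, and Liu, Mania and Jordan [15] gave the model and the optimistic analysis on which we build. For fixed rewards, Kong and Li [14] obtain logarithmic agent-optimal regret without knowing the gap. Jagadeesan et al. [12] introduced a cardinal measure of instability as a learning objective and obtained gap-free $\sqrt T$ bounds through optimism. Our $G_t$ is a measure of the same kind.

For changing markets, the closest work is [16]. Ghosh et al. [11] treat decentralized learning under serial dictatorship with smoothly varying rewards. Chen, Gao and Zhang [5] consider unannounced arrivals and departures in a decentralized market with fixed utilities, and their bound grows linearly with the time of the last event. We know of no earlier guarantee for these markets in terms of ranking changes alone, even when their number is known.

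For one agent, Auer, Gajane and Ortner [2] and Chen et al. [6] adapt to an unknown amount of change, and Wei and Luo [20] give a general reduction. Abbasi-Yadkori, György and Lazić [1] and Suk and Kpotufe [19] pay only for changes of the best arm, or only for significant ones. From this literature we take randomized checks at many scales, restarting only on proof of a change, and the idea of ignoring insignificant changes in the definition of $C$. Dueling bandits have related positive and negative results [4, 18]. Simulating an optimistic algorithm to decide how to explore has a precedent in the work of Xu and Zeevi [21] on contextual bandits.

Jiang et al. [13] identify two obstacles to carrying the single-agent methods over to games. Testing a small deviation can have constant cost, and a restarted learner can settle on a different equilibrium. Without prior knowledge, they obtain equilibrium regret $\widetilde O(L^{1/4}T^{3/4})$ and $\widetilde O(V^{1/5}T^{4/5})$. The market of Example 8 has both features. The optimistic planner avoids them by constructing the equilibrium together with its tests.

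## 6 Discussion

We have shown that a platform can track stable matchings at the single-agent rate without knowing how much the market changes, and that it need pay only for reversals of preference. Optimism has an unusual role in the gap-free result: it selects a matching whose stability is cheap to keep checking.

Several questions remain. We have not optimized the factor $N^{3/2}K^{5/2}$. Our lower bound in $\Delta$ concerns the number of unstable rounds, and an agent's regret, in which gains can offset losses, might be smaller. Our platforms also assume central coordination, truthful reports, and means that do not react to past matches. Relaxing any of these assumptions would be of interest.

## A Proof of Lemma 1

An interval on which one profile of rankings is consistent with all the means is calm. Hence $C\le S+1$.

For the other bound, partition $[T]$ from left to right into maximal calm intervals. Let $I$ be any interval but the last. Extend it by one round to $I'$, and let $v_I$ be the variation of the means within $I'$.

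Since $I'$ is not calm, for some $c$ it favors neither $c$ nor $\bar c$. Orient $c$ so that its margin is nonnegative in the first round of $I$. Then $g_t(c)^-\le2v_I$ in each of the other $|I|$ rounds of $I'$, so $4v_I^2|I|>1$.

The $v_I$ involve disjoint transitions and sum to at most $V$. By Hölder's inequality, the number of such intervals is at most

$$\sum_I(2v_I)^{2/3}|I|^{1/3}\le(2V)^{2/3}T^{1/3}.\qquad\square$$

## B Proof of Proposition 12

Rewards are Bernoulli. Arm 1 has mean $1/2$. Arm 2 has mean $1/2-\Delta$, except in *raised* windows, where it has mean $1/2+\Delta$.

Take $s=\lfloor S_0/2\rfloor$ disjoint segments of length $\tau=\lfloor T/s\rfloor$. Within each, take $w=\lceil\Delta\sqrt\tau\rceil$ disjoint windows of length

$$D=\lfloor\tau/w\rfloor\ge\tfrac14\min\{\tau,\sqrt\tau/\Delta\}.$$

Independently in each segment, raise no window with probability $1/2$, and otherwise raise one chosen uniformly. There are at most $S_0$ changes.

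Fix a segment and the history before it. Let $x$ be the expected number of pulls of arm 2 in the segment when no window is raised. All these pulls are unstable.

Suppose $x<y:=\min\{D/4,\ w/(128\Delta^2)\}$. The Kullback-Leibler divergence between the two laws of arm 2 is at most $16\Delta^2$. For each window, compare the history up to its end when nothing is raised with that history when this window is raised. By the chain rule, the divergence averages at most $16\Delta^2x/w\le1/8$ over the windows. By Pinsker's inequality and concavity, the average total variation distance is at most $1/4$.

The expected fraction of the raised window spent on arm 2 is therefore at most $x/(wD)+1/4\le1/2$. This gives at least $D/2\ge y$ unstable rounds in expectation when a window is raised.

Whether or not $x<y$, the segment thus contributes at least $y/2=\Omega(\min\{\tau,\sqrt\tau/\Delta\})$ in expectation. Summing over the $s$ segments and fixing a realization of the raised windows proves the claim. $\square$
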